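# The log-determinant is optimal among semidefinite regularizers for online local learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a question of Awasthi, Charikar, Lai and Risteski (2015) about online local learning with $n$ items, $L$ labels and $T$ rounds. They showed that follow-the-regularized-leader with a log-determinant regularizer has regret $O(\sqrt{nLT})$. They asked whether subexponential time can do better, and proposed higher-order pseudo-moments with a new regularizer as the way to try.

We prove, with no complexity assumption, that this approach gains nothing until the programs have size nearly $2^{n/L}$. For every fixed $\epsilon>0$, every regularized leader that solves a semidefinite program of size at most $2^{cn/L^{1+\epsilon}}$ has regret $\Omega(\sqrt{nLT})$ against the best labeling. Both the relaxation and the regularizer are arbitrary. For a constant number of labels, the bound holds up to size $2^{\Omega(n)}$.

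We also determine what larger programs achieve. Up to logarithmic factors in $L$, the optimal regret at size $r$ is $\sqrt{nT\min\{L,\,n/\log r\}}$.

## 1 Introduction

In many online prediction problems, such as online max cut and online gambling, there are exponentially many experts but each prediction concerns only two items. Christiano (2014) introduced *online local learning* as a common model for these problems.

There are $n$ items and $L\ge2$ labels. In each of $T$ rounds the learner is shown two items and assigns a label to each. It is then paid according to an adversarial function $P_t:[L]^2\to[-1,1]$. Its regret is the payoff of the best fixed labeling of all the items, minus its own expected payoff.

Exponential weights over all labelings has regret $O(\sqrt{nT\log L})$. Christiano obtained regret $O(\sqrt{nL^3T})$ in polynomial time, by running follow-the-regularized-leader over a semidefinite relaxation with a log-determinant regularizer. Awasthi et al. (2015) sharpened the analysis to $O(\sqrt{nLT})$. They also showed that polynomial time cannot improve the exponent of $L$, assuming that planted clique or planted dense subgraph is hard.

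Their hard instances have more labels than items, and both planted problems have subexponential algorithms. They therefore asked whether subexponential time helps. They suggested keeping higher-order pseudo-moments, and identified the choice of regularizer as the obstacle. We determine how much any relaxation and regularizer can gain. Formal statements are in Sections 2 and 3.

**Theorem 1** *(Informal).* For every fixed $\epsilon>0$, a regularized leader that solves a semidefinite program of size at most $2^{cn/L^{1+\epsilon}}$ has regret $\Omega(\sqrt{nLT})$.

This bounds the algorithm's actual regret against labelings, however the algorithm is analyzed. The standard analysis proves a stronger guarantee, namely low regret against every point of the relaxation. For that guarantee we need no restriction on the regularizer, or even on the learner.

**Theorem 2** *(Informal).* Against the best point of any semidefinite relaxation of size at most $2^{cn/L^{1+\epsilon}}$, every learner has regret $\Omega(\sqrt{nLT})$.

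The size threshold is close to the true one.

**Theorem 3** *(Informal).* The optimal regret of a regularized leader of size $r$ is $\sqrt{nT\min\{L,n/\log r\}}$, up to logarithmic factors in $L$.

Awasthi et al. interpreted their results as saying that one semidefinite program is the optimal algorithm for online constraint satisfaction. Theorem 1 is an unconditional form of this statement among semidefinite regularized leaders. It loses only a constant factor, and it applies to constant label sets.

### 1.1 Techniques

The closest earlier results concern offline optimization. Lee, Raghavendra and Steurer (2015) proved the first superpolynomial size lower bounds for general semidefinite relaxations. Exponential bounds have recently been obtained for matching (OpenAI, 2026), for constraint satisfaction (Kothari and Lin, 2026), and for stable set and knapsack polytopes (Pelleriti, 2026). For linear programs, Fawzi (2018) and Brown-Cohen and Raghavendra (2020) treat random objectives. On the algorithmic side, Rakhlin and Sridharan (2015) derive regret upper bounds from relaxation hierarchies.

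An integrality gap does not by itself force regret. The basic relaxation of max cut has a gap, and yet gives optimal regret. Our argument has three parts.

First, we turn low regret into two inequalities for the value of the learner's program. The value must be large on payoffs that favor a labeling. It must also be small on random payoffs, since otherwise the adversary can present random payoffs and then take them all back. This uses the potential view of regularized leaders, as in Abernethy et al. (2014) and Gofer and Mansour (2016).

Second, we show that a small program cannot satisfy both inequalities. After noise is added, its dual solution is close to a sum of squares of low-degree polynomials in the payoff signs. We evaluate these polynomials at the sign string of a labeling, which looks random at low degree. Testing a slack matrix at a solution's own noisy string is also the basis of Pelleriti's method, and the low-degree truncation comes from pseudo-calibration (Barak et al., 2016; Brown-Cohen and Raghavendra, 2020). We prove the smoothing lemma that we need, and claim no priority for this outline.

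Third, we remove a logarithmic loss. One application of the smoothing lemma needs so much noise that it gives only $\sqrt{nLT/\log L}$. We split the payoffs into about $\epsilon\log L$ blocks and truncate the blocks in turn, at geometrically increasing degrees. The error made in one block is damped by the noise in all later blocks. This recovers the lost factor, and reduces the exponent of the size by only $L^\epsilon$.

### 1.2 Regularized leaders and their size

An *array* $S$ consists of one real $L\times L$ block $S_{ii'}$ for each pair of items $i<i'$. We put
$$\|S\|=\sum_{i<i'}\max_{u,v}|S_{ii'}(u,v)|.$$
A payoff function is an array supported on one block. Let $\mathcal M$ be the set of arrays in which every block is a probability distribution. A labeling $y$ gives a point $M^y\in\mathcal M$, and its payoff under $P$ is $\langle P,M^y\rangle$. Logarithms are in base two.

A **regularized leader** is specified by a closed proper convex function $\mathcal R:\mathcal M\to\mathbb R\cup\{+\infty\}$. This function includes the learning rate, and it may depend arbitrarily on $n,L,T$. With $S_t=P_1+\dots+P_t$, the learner picks
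$$M_t\in\operatorname*{argmax}_{M\in\mathcal M}\ \big[\langle S_{t-1},M\rangle-\mathcal R(M)\big]$$
and samples two labels from the queried block of $M_t$. Auxiliary variables, such as higher-order pseudo-moments, are covered by minimizing over them in the definition of $\mathcal R$. The learner's **potential** is
$$\Phi(S)=\max_{M\in\mathcal M}\ \big[\langle S,M\rangle-\mathcal R(M)\big].$$

A **program of size $r$** consists of a nonempty affine slice $\mathcal F$ of the cone of $r\times r$ positive semidefinite (PSD) matrices, and affine maps $\pi:\mathcal F\to\mathcal M$ and $\psi:\mathcal F\to\mathbb R$, with $\psi$ bounded below. Its value
$$\Psi(S)=\sup_{X\in\mathcal F}\ \big[\langle S,\pi(X)\rangle-\psi(X)\big]$$
is convex and 1-Lipschitz in $\|\cdot\|$. If $\pi(\mathcal F)$ contains every $M^y$, we call it a **relaxation of size $r$**.

A regularized leader **has size $r$** if some program of size $r$ satisfies $|\Phi(S)-\Psi(S)|\le1$ whenever $\|S\|\le T$. We assume neither symmetry nor strong convexity. The following learners have size polynomial in $n,L,T$ and the size of their relaxation (see Appendix A):

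- the log-determinant algorithm, and its analogue at any level of the sum-of-squares hierarchy;
- entropy regularization of local distributions;
- follow-the-perturbed-leader with any fixed perturbation law.

## 2 Lower bounds on the regret of regularized leaders

We begin with the lower bounds, in a form with two free parameters: the number $q$ of labels used by the adversary, and the number $J$ of blocks.

Let $c_0\in(0,1)$ be a sufficiently small absolute constant, and let $r\ge n$. Call $(q,J)$ **admissible** if $q\in[2,L]$ is a power of two, $J\ge1$ is an integer, and
$$8^Jq\log r\le c_0n .$$
All implied constants below are absolute, and all adversaries are oblivious.

**Theorem 1.** *Let $(q,J)$ be admissible and $T\ge Jnq$. Every regularized leader of size $r$ has worst-case regret*
$$\Omega\left(\sqrt{\frac{J}{J+\log q}\cdot nqT}\right).$$

**Theorem 2.** *Under the same conditions, let $\mathcal K$ be any relaxation of size $r$. The same lower bound holds for every learner, when regret is measured against $\sup_{M\in\mathcal K}\langle S_T,M\rangle$.*

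Taking $J$ proportional to $\log L$ gives the bound stated in the introduction. The calculation is in Appendix A.

**Corollary 1.** *Let $0<\epsilon\le1$, $T\ge nL\log L$ and $n\le r\le 2^{c_0n/(8L^{1+\epsilon})}$. Then the regret in Theorems 1 and 2 is $\Omega(\sqrt{\epsilon nLT})$.*

### 2.1 The hard instance

Set
$$N=\lfloor n/2\rfloor,\qquad m=\lfloor Nq/720\rfloor,\qquad G=Jm,$$
$$\kappa=4+3J+2\log q,\qquad \rho=(96\kappa)^{-1/2},\qquad d=\Big\lfloor \frac{N}{2^{11}8^Jq}\Big\rfloor,\qquad d_j=8^{j-1}d .$$
Then $\kappa\ge9$, $\rho\le1/2$ and $J\rho^2\le1$. Appendix A checks that admissibility also gives
$$d_J\le m,\qquad \frac{em}{d}\le2^\kappa,\qquad 2\sum_{j=1}^Jd_j\le \frac Nq,\qquad \frac1{\sqrt G}+12(r+1)^{3/2}2^{-d}\le\frac\rho2 .\tag{1}$$

Identify $q$ of the labels with the group $\Gamma=\mathbb F_2^{\log q}$. Call $N$ items *left* and another $N$ items *right*. We consider labelings $y\in\Gamma^{2N}$, and ignore a leftover item. Write $\chi_\gamma(y)=(-1)^{\gamma\cdot y}$ for $\gamma\in\Gamma^{2N}$.

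A random *constraint* consists of a left item $i$, a right item $i'$, and two nonzero elements $a,b\in\Gamma$, all independent and uniform. Its payoff on the pair $(i,i')$ is $(-1)^{a\cdot u+b\cdot v}$ for labels $u,v\in\Gamma$, and zero for other labels. Its *vector* in $\Gamma^{2N}$ has $a$ in position $i$, $b$ in position $i'$, and zero elsewhere.

Draw $G$ independent constraints and divide them into $J$ blocks of $m$. Let $P^g$ and $\gamma_g$ be the payoff and vector of constraint $g$, so that $\langle P^g,M^y\rangle=\chi_{\gamma_g}(y)$. For $F\subseteq[G]$, put $\gamma_F=\sum_{g\in F}\gamma_g$. The next lemma says that few small sets of constraints have a prescribed sum.

**Lemma 1.** *Let $w_1,\dots,w_G\ge0$ be fixed weights with sum at most $3m$, and let $w_F=\prod_{g\in F}w_g$. For every $\gamma$,*
$$\sum_{1\le|F|\le N/q}w_F\Pr[\gamma_F=\gamma]\le1 .$$

*Proof.* Let $|F|=k\le\nu:=N/q$. For uniform $y\in\Gamma^N$, let $Z\sim\mathrm{Bin}(N,1/q)$ count its zero coordinates. The characteristic function of one half of a constraint vector is
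$$\beta(y)=\frac{qZ-N}{(q-1)N},\qquad\text{so}\qquad|\beta(y)|\le\frac{2|Z-\nu|}N .$$
The two halves are independent. Fourier inversion therefore gives $\Pr[\gamma_F=\gamma]\le(\mathbb E|\beta|^k)^2\le\mathbb E\beta^{2k}$.

For $|x|\le1$ we have $\mathbb Ee^{x(Z-\nu)}\le e^{\nu x^2}$. Take $x=\pm\sqrt{k/\nu}$ and use $z^{2k}\le(2k)!\cosh z$. This gives $\mathbb E(Z-\nu)^{2k}\le(4ek\nu)^k$, and hence
$$\Pr[\gamma_F=\gamma]\le\Big(\frac{16ek}{Nq}\Big)^k .$$
Also $\sum_{|F|=k}w_F\le(3m)^k/k!\le(3em/k)^k$. Sets of size $k$ thus contribute at most $(48e^2/720)^k\le2^{-k}$. ∎

For signs $\sigma\in\{\pm1\}^G$, let $S_\sigma=\sum_g\sigma_gP^g$. A labeling $y$ satisfies every constraint under the signs
$$\phi(y)=(\chi_{\gamma_g}(y))_{g\in[G]} .$$
Let $\bar S_y$ be the mean of $S_{\phi(y)}$ over the random constraints. Then $\|S_\sigma\|\le G$, $\|\bar S_y\|\le G$ and $\langle\bar S_y,M^y\rangle=G$.

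The main step is that a small program values random signs almost as highly as a weak signal in favor of a labeling.

**Proposition 1.** *Let $\Psi$ be the value of a program of size $r$, and let $s>0$. Then*
$$\mathbb E_y\Psi(\rho s\bar S_y)\le\mathbb E\,\Psi(sS_\sigma)+\tfrac12\rho sG .$$
*Here $y$ is uniform, and the right-hand expectation is over the constraints and uniform signs.*

We derive the theorems from this proposition, and then prove it.

### 2.2 From the value of the program to regret

Let $k=\lfloor T/(2G)\rfloor\ge1$. The *random sequence* presents each constraint $k$ times, each time with a fresh uniform sign. Every learner has expected payoff zero on it.

Its sum is $\sum_g\xi_gP^g$, where the $\xi_g$ are independent sums of $k$ signs. Put $s=\mathbb E|\xi_g|$, so that $\sqrt{k/3}\le s\le k$ by Khintchine's inequality. Write $\xi_g=\sigma_g|\xi_g|$ with independent uniform $\sigma_g$. For every convex $f$, Jensen's inequality gives
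$$\mathbb Ef\Big(\sum_g\xi_gP^g\Big)\ge\mathbb Ef(sS_\sigma).\tag{2}$$
Since
$$\rho sG=\Omega(\rho\sqrt{GT})=\Omega\Big(\sqrt{JnqT/(J+\log q)}\Big),$$
it suffices in both theorems to prove regret $\Omega(\rho sG)$.

*Proof of Theorem 2.* Apply Proposition 1 with $\psi=0$, so that $\Psi(S)=\sup_{M\in\mathcal K}\langle S,M\rangle$. Since $M^y\in\mathcal K$, we have $\Psi(\rho s\bar S_y)\ge\rho sG$. By (2), the expected regret on the random sequence is at least $\rho sG/2$. ∎

*Proof of Theorem 1.* Shift $\Phi$ and $\Psi$ by a common constant so that $\Phi(0)=0$. Let $\mathrm{Reg}$ be the worst-case regret. It also bounds the regret on shorter sequences, which can be padded with zero payoffs. Since $M_t$ is a subgradient of $\Phi$ at $S_{t-1}$,
$$\langle P_t,M_t\rangle\le\Phi(S_t)-\Phi(S_{t-1}).\tag{3}$$

*The potential is small on random signs.* Present the random sequence, followed by the negatives of all its payoffs. Every labeling earns zero. The learner earns zero in expectation during the first half. By (3), it earns at most $-\Phi(\sum_g\xi_gP^g)$ during the second. Hence, by (2),
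$$\mathbb E\,\Phi(sS_\sigma)\le\mathrm{Reg}.\tag{4}$$

*The potential is large on a signal.* Fix $y$, and let $Y=\rho sS_{\phi(y)}$. The array $Y/2$ is the sum of $kG$ legal payoffs. On that sequence, $y$ earns $\rho sG/2$, while the learner earns at most $\Phi(Y/2)$ by (3). Convexity now gives
$$\rho sG-2\,\mathrm{Reg}\le2\Phi(Y/2)\le\Phi(\mathbb EY)+\Phi(Y-\mathbb EY).$$

The array $Y$ is a sum of independent terms $Y_g=\rho s\chi_{\gamma_g}(y)P^g$. With independent copies $Y_g'$, symmetrization gives
$$\mathbb E\Phi(Y-\mathbb EY)\le\mathbb E\Phi\Big(\sum_g\sigma_g(Y_g-Y'_g)\Big)\le\mathbb E\Phi\Big(2\sum_g\sigma_gY_g\Big)=\mathbb E\Phi(2\rho sS_\sigma).$$
The last quantity is at most $\mathrm{Reg}$, by (4), convexity, $\Phi(0)=0$ and $2\rho\le1$. As $\mathbb EY=\rho s\bar S_y$, we obtain
$$\Phi(\rho s\bar S_y)\ge\rho sG-3\,\mathrm{Reg}.\tag{5}$$

*Comparing the two.* The arrays in (4) and (5) have norm at most $T$, so $\Phi$ and $\Psi$ differ on them by at most one. Proposition 1 gives
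$$\rho sG-3\,\mathrm{Reg}-1\le\mathrm{Reg}+1+\rho sG/2 .$$
A single constraint with a random sign shows that $\mathrm{Reg}\ge1$. Therefore $\mathrm{Reg}\ge\rho sG/12$. ∎

### 2.3 Square roots of noisy matrix functions

For a function $f$ of signs, write $f(x)=\sum_F\hat f(F)x_F$, where $x_F=\prod_{i\in F}x_i$. The noise operator $U$ multiplies $\hat f(F)$ by $\rho^{|F|}$. We write $|A|$ for the Frobenius norm of a matrix, and $\|f\|_p=(\mathbb E|f|^p)^{1/p}$.

We will show that a noisy PSD-valued function has a square root whose Fourier coefficients decay exponentially. We start with one variable.

**Lemma 2.** *Let $p>1$ and $\lambda\ge1$ satisfy $(\lambda^2-1)\rho^2\le(p-1)/p$. Let $B_\pm=H\pm\Delta$ be PSD, and define $W_0,W_1$ by $W_0\pm W_1=(H\pm\rho\Delta)^{1/2}$. Then*
$$\operatorname{tr}(W_0^2+\lambda^2W_1^2)^p\le\tfrac12\big(\operatorname{tr}B_+^p+\operatorname{tr}B_-^p\big).$$

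*Proof.* For $u\in[0,1]$, let
$$E(u)=H^{1/2}-\tfrac12\big[(H+u\Delta)^{1/2}+(H-u\Delta)^{1/2}\big].$$
For $z>0$, put $H_z=H+zI$ and $K_z=H_z^{-1/2}\Delta H_z^{-1/2}$. The operator norm of $K_z$ is less than one. The identity $\sqrt x=\frac1\pi\int_0^\infty\big(1-\frac z{x+z}\big)z^{-1/2}\,dz$ gives
$$E(u)=\frac1\pi\int_0^\infty z^{1/2}\,H_z^{-1/2}\,u^2K_z^2(I-u^2K_z^2)^{-1}H_z^{-1/2}\,dz .$$
It follows that $0\preceq E(\rho)\preceq\rho^2E(1)$.

Let $\mu=\lambda^2-1$. Since $W_0^2+W_1^2=H$ and $W_0=H^{1/2}-E(\rho)$,
$$W_0^2+\lambda^2W_1^2=\big(H^{1/2}+\mu E(\rho)\big)^2-(\mu+\mu^2)E(\rho)^2 .$$
The trace of a positive power is monotone on PSD matrices. Using this twice,
$$\operatorname{tr}(W_0^2+\lambda^2W_1^2)^p\le\operatorname{tr}\big(H^{1/2}+\mu E(\rho)\big)^{2p}\le\operatorname{tr}X^{2p},\qquad X:=H^{1/2}+\tfrac{p-1}pE(1).$$

Let $V=\frac12(B_+^{1/2}+B_-^{1/2})$ and $\theta=\frac{p-1}{2p-1}$. Then $H^{1/2}=X+\theta(V-X)$. Squaring, and dropping the PSD term $\theta^2(V-X)^2$, gives
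$$H\succeq(1-2\theta)X^2+\theta(XV+VX).$$
Take the trace against $(2p-1)X^{2p-2}$ to obtain
$$\operatorname{tr}X^{2p}\le(2p-1)\operatorname{tr}(HX^{2p-2})-(2p-2)\operatorname{tr}(VX^{2p-1}).\tag{6}$$

For scalars $b,x\ge0$, the weighted AM–GM inequality gives
$$(2p-1)\,b\,x^{2p-2}-(2p-2)\,b^{1/2}x^{2p-1}\le b^p .$$
Apply this to each pair consisting of an eigenvalue of $B_\pm$ and an eigenvalue of $X$. Weight each pair by the squared inner product of the corresponding unit eigenvectors, and sum. The result is
$$(2p-1)\operatorname{tr}(B_\pm X^{2p-2})-(2p-2)\operatorname{tr}(B_\pm^{1/2}X^{2p-1})\le\operatorname{tr}B_\pm^p .$$
Averaging over the two signs and using (6) completes the proof. ∎

**Lemma 3.** *Let $Q$ map $\{\pm1\}^m$ to $D\times D$ PSD matrices of trace at most one. Then $UQ=CC^\top$ for a matrix-valued function $C$ with*
$$\sum_F48^{|F|}\,|\hat C(F)|^2\le D^{1/\kappa}(1+2^{-\kappa})^{m/\kappa}.$$

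*Proof.* Take $p=\kappa/(\kappa-1)$ and $\lambda^2=96$, so that Lemma 2 applies.

For $i=0,\dots,m$, we construct a PSD matrix $Q^{(i)}(x_{i+1},\dots,x_m)$ with $D\times D$ blocks indexed by $F,F'\subseteq[i]$. It will have two properties:

- $\mathbb E\operatorname{tr}(Q^{(i)})^p\le1$.
- Applying noise to the first $i$ variables of $Q$ gives $\sum_{F,F'}\lambda^{-|F|-|F'|}x_Fx_{F'}Q^{(i)}_{FF'}$.

Start with $Q^{(0)}=Q$. At step $i$, fix $x_{>i}$ and apply Lemma 2 to $B_\pm=Q^{(i-1)}(\pm1,x_{>i})$. Define
$$Q^{(i)}=\begin{pmatrix}W_0\\ \lambda W_1\end{pmatrix}\begin{pmatrix}W_0\\ \lambda W_1\end{pmatrix}^{\!\top},$$
where the lower rows correspond to the sets containing $i$. This matrix has the same nonzero eigenvalues as $W_0^2+\lambda^2W_1^2$, so the first property is preserved. The second is preserved because $(W_0+x_iW_1)^2=H+\rho x_i\Delta$, which is $Q^{(i-1)}$ with noise applied to $x_i$.

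Finally, factor $Q^{(m)}_{FF'}=Z_FZ_{F'}^\top$ and put $\hat C(F)=\lambda^{-|F|}Z_F$. Then $UQ=CC^\top$. Hölder's inequality for Schatten norms gives
$$\sum_F48^{|F|}|\hat C(F)|^2=\sum_F2^{-|F|}\operatorname{tr}Q^{(m)}_{FF}\le\big(\operatorname{tr}(Q^{(m)})^p\big)^{1/p}\Big(D\sum_F2^{-\kappa|F|}\Big)^{1/\kappa},$$
which is at most the stated bound. ∎

We now apply Lemma 3 to one block at a time, truncating each block before moving to the next. Write $\sigma=(\sigma^1,\dots,\sigma^J)$. Let $U_j$ apply noise to block $j$, and let $U_{>j}$ apply it to all later blocks.

**Lemma 4.** *Let $A$ map $\{\pm1\}^G$ to PSD matrices of a fixed order at most $r+1$, with trace at most one. Then*
$$UA=A_J+\sum_{j=1}^JU_{>j}E_j,$$
*where:*

1. *$A_J$ is PSD everywhere and has degree at most $N/q$;*
2. *$E_j$ has degree at most $2d_i$ in block $i$, for each $i<j$;*
3. *$\|E_j\|_2\le\sqrt{r+1}\,2^{-1.4d_j}$.*

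*Proof.* Let $v_j$ be the vector of all monomials in $\sigma^1,\dots,\sigma^j$ that have degree at most $d_i$ in each block $i$. Put $V_j=v_j^\top\otimes I$, where $I$ has the order of $A$. Then $\mathbb EV_j^\top V_j=I$.

We construct functions $A_j=V_jQ_j(\sigma^{>j})V_j^\top$, where $Q_j$ is PSD with trace at most one. We start from $A_0=Q_0=A$.

At step $j$, fix $\sigma^{>j}$ and apply Lemma 3 to $\sigma^j\mapsto Q_{j-1}(\sigma^j,\sigma^{>j})$. With $R=V_{j-1}C$, we have $U_jA_{j-1}=RR^\top$. Let $R_k$ be the part of $R$ of degree exactly $k$ in block $j$. Let $R_{\le}=\sum_{k\le d_j}R_k$ and $R_>=R-R_\le$, and set
$$A_j=R_\le R_\le^\top,\qquad E_j=U_jA_{j-1}-A_j=R_>R^\top+R_\le R_>^\top .$$
The corresponding $Q_j$ has blocks $\hat C(F)\hat C(F')^\top$ for $|F|,|F'|\le d_j$. It is PSD, and its trace is at most $\mathbb E_{\sigma^j}\operatorname{tr}Q_{j-1}\le1$.

The decomposition follows by telescoping. The first two claims follow from the construction and (1).

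For the third claim, note that $\sum_{i<j}d_i\le d_j/7$. The order $D$ of $Q_{j-1}$ is at most $(r+1)\prod_{i<j}(em/d_i)^{d_i}$. By (1),
$$D^{1/\kappa}\le\sqrt{r+1}\,2^{d_j/7},\qquad(1+2^{-\kappa})^{m/\kappa}\le e^{d/(9e)}\le2^{d_j/7}.$$
With $\sigma^{>j}$ still fixed, Lemma 3 therefore gives $\|R_k\|_2^2\le48^{-k}\sqrt{r+1}\,4^{d_j/7}$.

Bonami's inequality states that $\|f\|_4\le3^{h/2}\|f\|_2$ for polynomials of degree $h$ in uniform signs (O'Donnell, 2014, Chapter 9). It extends to the Frobenius norm by applying Minkowski's inequality to the sum of squared entries. Since $R_k$ has degree at most $k+d_j/7$,
$$\|R_k\|_4\le4^{-k}Z,\qquad Z^2:=\sqrt{r+1}\,12^{d_j/7}.$$
Thus $\|R_>\|_4\le4^{-d_j}Z/3$, while $\|R\|_4$ and $\|R_\le\|_4$ are at most $4Z/3$. By Hölder's inequality,
$$\|E_j\|_2\le4^{-d_j}Z^2\le\sqrt{r+1}\,2^{-1.4d_j}.$$
This holds for every $\sigma^{>j}$, and so also after averaging over it. ∎

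### 2.4 Proof of Proposition 1

*Step 1: factor the slack.* Fix $0<\delta\le sG$. For each $y$, choose $X_y\in\mathcal F$ within $\delta$ of optimal for the objective $\rho s\bar S_y$. This choice does not depend on the sampled constraints. Put
$$\Psi_y(S)=\langle S,\pi(X_y)\rangle-\psi(X_y).$$
Both $\Psi$ and $\Psi_y$ are 1-Lipschitz, and $\|sS_\sigma-\rho s\bar S_y\|\le3sG/2$. Hence
$$0\le\Psi(sS_\sigma)-\Psi_y(sS_\sigma)\le4sG .$$
We claim that there are PSD matrices of a common order at most $r+1$ with
$$\Psi(sS_\sigma)-\Psi_y(sS_\sigma)=4sG\,\langle A(\sigma),B(y)\rangle,\qquad\operatorname{tr}A(\sigma)\le1,\quad\operatorname{tr}B(y)\le r+1,\tag{7}$$
where $B$ does not depend on the constraints. This is the usual factorization and rescaling (Gouveia et al., 2013; Briët et al., 2015), which we recall.

After restriction to the range of a maximum-rank element, $\mathcal F$ is strictly feasible. By duality, every affine function that is nonnegative on $\mathcal F$ equals $\langle A',X\rangle+a'$ there, for some $A'\succeq0$ and $a'\ge0$. Apply this to $X\mapsto\Psi(sS_\sigma)-\langle sS_\sigma,\pi(X)\rangle+\psi(X)$. We obtain the identity in (7) with $B(y)=X_y\oplus1$.

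Now restrict to the span of the ranges of the $B(y)$. Let $B_0$ maximize the determinant over their convex hull, and change basis so that $B_0=I$. First-order optimality gives $\operatorname{tr}B(y)\le r+1$. Moreover, $\operatorname{tr}A(\sigma)=\langle A(\sigma),B_0\rangle\le1$. This proves (7).

*Step 2: evaluate at the signs of a labeling.* Let $\hat B(\gamma)=\mathbb E_y\chi_\gamma(y)B(y)$. For a matrix-valued function $f$ of the signs, let $f^{\le}$ be its part of degree at most $N/q$, and define
$$\mathcal L(f)=\mathbb E_y\big\langle f^{\le}(\phi(y)),B(y)\big\rangle=\sum_{|F|\le N/q}\big\langle\hat f(F),\hat B(\gamma_F)\big\rangle .$$

Let $h(\sigma)=\Psi(sS_\sigma)$. In (7), apply $U$, truncate, substitute $\sigma=\phi(y)$, and average over $y$. Since $\Psi_y$ is affine,
$$4sG\,\mathcal L(UA)=\mathbb E_\sigma h+\sum_{\substack{1\le|F|\le N/q\\ \gamma_F=0}}\rho^{|F|}\hat h(F)-\mathbb E_y\Psi_y(\rho sS_{\phi(y)}).$$

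Flipping one sign changes $h$ by at most $2s$, so $\operatorname{Var}h\le s^2G$ by the Poincaré inequality. Apply Cauchy–Schwarz, and then Lemma 1 with all weights equal to $\rho^2$. This shows that the middle sum has expectation at most $s\sqrt G$ over the constraints.

The function $\Psi_y$ is affine and independent of the constraints. So the mean of $\Psi_y(\rho sS_{\phi(y)})$ is $\Psi_y(\rho s\bar S_y)\ge\Psi(\rho s\bar S_y)-\delta$. Therefore
$$\mathbb E_y\Psi(\rho s\bar S_y)\le\mathbb E\Psi(sS_\sigma)+s\sqrt G+\delta-4sG\,\mathbb E\mathcal L(UA).\tag{8}$$

*Step 3: show that $\mathcal L(UA)$ is nearly nonnegative.* Decompose $UA$ by Lemma 4. Truncation does not change $A_J$, which is PSD everywhere. Hence $\mathcal L(A_J)\ge0$.

To bound the $j$th error term, give weight $2^{-(j-i)}$ to each constraint in a block $i\le j$. Give weight $\rho^2$ to each constraint in a later block. The total weight is at most $m(2+J\rho^2)\le3m$. By Cauchy–Schwarz,
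$$|\mathcal L(U_{>j}E_j)|\le\Big(\sum_F\frac{|\widehat{U_{>j}E_j}(F)|^2}{w_F}\Big)^{1/2}\Big(\sum_{|F|\le N/q}w_F\,|\hat B(\gamma_F)|^2\Big)^{1/2}.$$

In the first factor, the noise exactly cancels the weights of the later blocks. Each earlier block $i$ contributes degree at most $2d_i$, and
$$\sum_{i<j}(j-i)d_i\le d_j\sum_{k\ge1}k8^{-k}=\frac{8d_j}{49}.$$
For every choice of constraints, the first factor is thus at most $2^{8d_j/49}\|E_j\|_2\le\sqrt{r+1}\,2^{-d_j}$.

In the second factor, $B$ is independent of the constraints. By Lemma 1 and Parseval's identity, and counting also $F=\emptyset$, its square has expectation at most
$$2\sum_\gamma|\hat B(\gamma)|^2=2\,\mathbb E_y|B(y)|^2\le2(r+1)^2 .$$
Summing over $j$ gives $\mathbb E\mathcal L(UA)\ge-3(r+1)^{3/2}2^{-d}$.

Substitute this into (8), apply the last inequality of (1), and let $\delta\to0$. ∎

## 3 Matching regret bounds for larger programs

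We now show that the regret does fall once the size passes roughly $2^{n/L}$. The upper bound is a routine use of exponential weights. By Theorem 1, no semidefinite regularizer improves on it by more than logarithmic factors.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $(nLT)^C\le r\le2^n$, let $L_r=\min\{L,n/\log r\}$, and let $T\ge nL_r$. The optimal worst-case regret among regularized leaders of size $r$ is*
$$\Omega\Big(\sqrt{nL_rT/\log(2L_r)}\Big)\qquad\text{and}\qquad O\Big(\min\Big\{\sqrt{nLT},\ n\log L\sqrt{T/\log r}\Big\}\Big).$$

*Proof.* For the lower bound, suppose first that $c_0L_r/8\ge2$. Apply Theorem 1 with $J=1$, and with $q$ the largest power of two that is at most $c_0L_r/8$.

Otherwise $L_r=O(1)$. Choose $N$ disjoint pairs of items, and present one constraint on each pair $\lfloor T/N\rfloor$ times with random signs. This forces regret $\Omega(\sqrt{nT})$ on every learner.

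The first upper bound is Theorem 3 of Awasthi et al. (2015): the log-determinant leader has regret $O(\sqrt{nLT})$. That leader has size $(nLT)^{O(1)}$.

For the second, split the items into $\lceil n/b\rceil$ groups of size at most $b\le n$. For every unordered pair of groups, including a group paired with itself, keep a distribution over labelings of their union. Predict with the appropriate marginal. As the regularizer, take $1/\eta$ times the sum of the negative entropies of these distributions.

The maximization decouples into one copy of exponential weights for each pair of groups, with at most $L^{2b}$ experts. A copy used in $T'$ rounds has regret at most $2b\ln L/\eta+\eta T'/2$. Each round uses exactly one copy, so the total regret is at most
$$\lceil n/b\rceil^2\,\frac{2b\ln L}\eta+\frac{\eta T}2 .$$
For the best $\eta$, this is $O(n\sqrt{T\log L/b})$. The learner has size $(nTL^b)^{O(1)}$. If $C$ is large enough, we can therefore take $b=\Theta(\log r/\log L)$. ∎

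## 4 Conclusion and open problems

We have determined, up to logarithmic factors in $L$, how the regret of a regularized leader for online local learning depends on the size of its program. Below size $2^{cn/L^{1+\epsilon}}$, the log-determinant algorithm is optimal up to a constant factor. Above size about $2^{n/L}$, exponential weights on groups of items is nearly optimal.

The logarithmic gap in Theorem 3 remains open. Also, Theorem 1 uses the fact that the regularizer is the same in every round. It would be interesting to bound the regret against labelings for adaptive regularizers, which are currently covered only by Theorem 2. Finally, our results concern semidefinite methods. They do not exclude a subexponential algorithm of a different kind.

## References

- J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.
- P. Awasthi, M. Charikar, K. A. Lai and A. Risteski. Label optimal regret bounds for online local learning. *COLT*, 2015. arXiv:1503.02193.
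- B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *FOCS*, 2016.
- A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization*. SIAM, 2001.
- J. Briët, D. Dadush and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming*, 2015.
- J. Brown-Cohen and P. Raghavendra. Extended formulation lower bounds for refuting random CSPs. *SODA*, 2020. arXiv:1911.02911.
- P. Christiano. Online local learning via semidefinite programming. *STOC*, 2014. arXiv:1403.5287.
- H. Fawzi. On polyhedral approximations of the positive semidefinite cone. arXiv:1811.09649, 2018.
- E. Gofer and Y. Mansour. Lower bounds on individual sequence regret. *Machine Learning*, 2016.
- J. Gouveia, P. Parrilo and R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 2013.
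- P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.
- J. R. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015. arXiv:1411.6317.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.
- N. Pelleriti. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.
- A. Rakhlin and K. Sridharan. Hierarchies of relaxations for online prediction problems with evolving constraints. *COLT*, 2015.

## A Relegated proofs

**Proof of Corollary 1.** Let $q$ be the largest power of two that is at most $L$, and let $J=\lceil(\epsilon/3)\log L\rceil$. Then $8^Jq\le8L^{1+\epsilon}$, so $(q,J)$ is admissible. Also $J\le\log L$, so $T\ge Jnq$. Finally, $q\ge L/2$ and $J/(J+\log q)\ge\epsilon/4$. ∎

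**Proof of (1).** For small enough $c_0$, admissibility gives $d\ge216+3\log(r+1)$. Note that $2^\kappa=16\cdot8^Jq^2$.

We have $m\ge Nq/1024\ge2^{\kappa-3}d\ge d_J$, which is the first inequality. From $d\ge N/(2^{12}8^Jq)$ we get $em/d\le(4096e/720)\,8^Jq^2\le2^\kappa$, which is the second. The third follows from $2\sum_jd_j\le8^Jd\le N/q$.

For the last, $\kappa\ge9$ gives $G\ge m\ge27\cdot2^\kappa\ge1536\kappa$, and so $G^{-1/2}\le\rho/4$. Also $r\ge n\ge2^{11}8^Jq\ge96\kappa=\rho^{-2}$. Hence
$$12(r+1)^{3/2}2^{-d}\le12\cdot2^{-216}(r+1)^{-3/2}\le\rho/4 .\qquad∎$$

**Sizes of the standard regularized leaders.** Changing $\mathcal R$ by at most one changes $\Phi$ by at most one. Each linear inequality adds one to the size of a program.

*Log-determinant.* For $Y\succ0$, $\det Y$ is the maximum of $\prod_iZ_{ii}$ over lower triangular $Z$ satisfying
$$\begin{pmatrix}Y&Z\\Z^\top&\operatorname{diag}(Z)\end{pmatrix}\succeq0$$
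(Ben-Tal and Nemirovski, 2001, Section 4.2). The maximum is attained when the $Z_{ii}$ are the pivots of $Y$.

Suppose $Y=I+\beta X$, where $X$ is a pseudo-moment matrix of any level, with entries at most one. The pivots then lie in $[1,1+\beta]$. Restrict each $Z_{ii}$ to this interval, and replace $\log Z_{ii}$ by a minimum of tangent lines. This represents $-\eta^{-1}\log\det Y$ to within one. The added size is polynomial in $\beta$, $1/\eta$ and the order of $X$.

*Entropy.* Replace each term $x\ln x$ on $[0,1]$ by a convex piecewise linear approximation. The added size is polynomial in $1/\eta$ and the number of terms.

*Perturbed leaders.* Let $h_{\mathcal K}$ be the support function of a compact relaxation of size $r$, and let $Z$ be the perturbation. The mean prediction is a subgradient of
$$\Phi(S)=\mathbb E_Z\big[h_{\mathcal K}(S+Z)-h_{\mathcal K}(Z)\big].$$
So in expectation the learner is the regularized leader with $\mathcal R=\Phi^*$ (Abernethy et al., 2014).

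On the ball $\|S\|\le T$, which has dimension at most $(nL)^2$, the integrand is 1-Lipschitz and bounded by $T$. By Hoeffding's inequality and a net, some average over $(nLT)^{O(1)}$ fixed values of $Z$ is within one of $\Phi$ throughout the ball. This average is the value of a block-diagonal program of size $r\,(nLT)^{O(1)}$. ∎
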